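# Annealed gradient ascent on smoothed NDCG finds the best ranking at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract** A ranker can be trained by smoothing NDCG and annealing the smoothing parameter, but it has not been known whether this finds a good ranking, or when to stop. We answer both questions in a nonparametric model where every query has its own feature distribution and its own unknown monotone relevance curves. Only the direction of a linear score is shared. The features may have any number of modes and the curves may jump.

We prove that the expected NDCG has no spurious local maximum. With $n$ queries, $d$ features and Lipschitz feature densities, one pass of annealed gradient ascent on the objective of Chapelle and Wu comes within $\tilde O((d/n)^{4/5})$ of the best possible NDCG. No validation set is used. With $m$ documents per query, a variant estimates the direction with squared error $\tilde O\big(d/(nm)+(d/(nm^2))^{4/5}\big)$, and we prove a matching lower bound. In the same model, convex losses are inconsistent and exact maximization of the training NDCG converges polynomially more slowly.

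**Keywords** Learning to rank · Annealing · Global convergence · Minimax rates

## 1 Introduction

A learning to rank algorithm receives $n$ queries. Each comes with $m$ documents, described by feature vectors in $\mathbb R^d$ and relevance grades. The algorithm returns a scoring function, here $x\mapsto w^\top x$, which is judged by a metric such as NDCG. The training metric is piecewise constant in $w$, and there are three ways to deal with this.

**Convex losses** replace the metric by a tractable objective whose optimum may lie elsewhere.

**Exact maximization** keeps the metric, at the cost of a combinatorial search.

**Smoothing** approximates the metric at a scale $\sigma$ and follows the gradient.

SmoothRank (Chapelle and Wu 2010) takes the third route and lowers $\sigma$ during training. Its authors point out that a large $\sigma$ distorts the metric, while a small one brings local optima and overfitting. They found validation too noisy to choose the final $\sigma$, and left a stopping rule based on theory as future work. To our knowledge, no later analysis shows that such a method reaches the best NDCG in polynomial time.

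We prove that it does when relevance increases with some linear score, in a way that may change from query to query. The results are as follows.

1. The expected NDCG has a single local maximum, and the smoothed gradient points towards it up to a small bias (Theorem 1).
2. Annealing stops by itself at the right scale if it skips every step whose gradient is within the sampling noise (Theorem 2).
3. For Lipschitz feature densities, no estimator improves on the resulting rate in $n$, $m$ or $d$, apart from logarithms (Theorem 3).

Call *regret* the NDCG lost relative to the best possible ranking. For Lipschitz densities, $m=2$ and $d=3$, the worst-case regrets compare as follows.

| Method | Regret |
|---|---|
| Any convex loss | positive even with infinite data |
| Exact maximization of training NDCG | $\Omega(n^{-2/3})$ |
| Annealed gradient ascent | $\tilde O(n^{-4/5})$ |
| Any method that returns a linear score | $\Omega(n^{-4/5})$ |

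Here $\tilde O$ hides powers of $\log(nm)$.

## 2 Information retrieval measures and queries

### 2.1 Normalized discounted cumulative gain

Document $i$ has a grade $l_i\in\{0,\dots,\bar l\}$ and a gain $2^{l_i}-1$. The discount is $D(r)=1/\log_2(1+r)$ up to a truncation level $k\ge1$, and zero beyond it. Let $Z$ be the largest discounted sum of gains over all orderings, and put $g_i=(2^{l_i}-1)/Z\in[0,1]$, with $g_i=0$ if $Z=0$.

If the scores $s_i=w^\top x_i$ place document $i$ at rank $r(i)$, the NDCG of query $q$ is
$$A_q(w)=\sum_i g_iD(r(i)).$$
We average over the ways of breaking ties, and write $A(w)=\mathbf E A_q(w)$. Weight vectors have unit norm, $m\ge2$ and $d\ge3$.

### 2.2 Queries

Queries are drawn independently from an arbitrary distribution, and are observed only through their documents and grades. Given $q$, the pairs $(x_i,l_i)$ are independent and identically distributed. We assume the following for every $q$, possibly after translating all its documents by a common vector.

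**(A1) Features.** The projection of $x$ on any three-dimensional subspace has a density $f$ with
$$f(z)\le \frac{L}{(1+\|z\|)^{6}},\qquad |f(z)-f(z')|\le \frac{L\|z-z'\|^\gamma}{(1+\min(\|z\|,\|z'\|))^{6}} .$$
The exponent $\gamma\in[0,1]$ is unknown. For $\gamma=0$ the second condition follows from the first.

**(A2) Relevance.** There is a unit vector $w_*$, common to all queries, such that
$$\mathbf P(l\ge a\mid x,q)=F_{q,a}(w_*^\top x),\qquad a=1,\dots,\bar l,$$
with each $F_{q,a}$ nondecreasing. Moreover, for a fixed positive function $\kappa$,
$$F_{q,1}(t)-F_{q,1}(t')\ge\kappa(R)(t-t')\qquad\text{whenever } -R\le t'\le t\le R .$$

The curves need not be continuous, and the densities need not be bounded below. For example, take any random vector whose one-dimensional projections have bounded sixth moments, and add independent Gaussian noise of any fixed variance. The sum satisfies (A1) with $\gamma=1$ and $L$ independent of $d$. This follows by applying $1+\|z\|\le(1+\|z-z'\|)(1+\|z'\|)$ inside the convolution and its gradient.

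Below, $c$ and $C$ denote positive constants that may depend on $L,\kappa,\bar l,m,k$, but not on $d$, $n$ or $\sigma$. We say so when they are also free of $m$.

## 3 Related work

SoftRank (Taylor et al. 2008) and SmoothRank introduced smoothed versions of NDCG. Chapelle and Wu bound the generalization error of the smoothed metric by a term proportional to $m^2/\sqrt n$ that diverges as $\sigma\to0$. Tewari and Chaudhuri (2015) improve the dependence on $m$. These bounds say nothing about the point that the optimizer reaches.

Qiu et al. (2022) prove convergence to a stationary point of an NDCG surrogate. Ustimenko and Prokhorenkova (2020) obtain global convergence through Langevin dynamics, but only asymptotically. Hazan et al. (2016) analyze annealing under the assumption that successive smoothed objectives are locally strongly convex. Convex losses can be consistent for NDCG over all scoring functions (Ravikumar et al. 2011), but this does not carry over to linear ones.

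The closest statistical work is in econometrics. With two documents, exact maximization is the maximum score estimator of Manski (1987), which belongs to the cube root family of Kim and Pollard (1990). Horowitz (1992, 1993) discovered that smoothing improves the rate of such estimators, and the exponent $4/5$ in $n$ is his. Charlier et al. (1995) and Abrevaya (2000) extend smoothing to grouped data with group-specific effects. These papers study the global maximizer, with $d$ and $m$ fixed and smooth response curves. Feng et al. (2022) treat high dimensions under a restricted convexity assumption. What is new here is the global convergence, the absence of smoothness conditions on relevance, and the optimal joint dependence on $n$, $m$ and $d$.

The closest algorithmic work is that of Diakonikolas et al. (2020), from whom we take the idea of locating all stationary points of a smoothed loss. They treat classification under Massart noise, with densities bounded below near the origin. We need neither condition. Algorithms for monotone single-index models (Kalai and Sastry 2009; Wang et al. 2025) fit one curve to all the data, whereas each of our curves may be observed at only two points.

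## 4 Our approach

### 4.1 Smoothing

We use the smoothed NDCG of Chapelle and Wu, writing $\sigma^2$ for their parameter:
$$A_q(w,\sigma)=\sum_p D(r(p))\sum_i g_ih_{ip},\qquad h_{ip}=\frac{e_{ip}}{E_p}, \tag{1}$$
where $e_{ip}=\exp(-(s_i-s_p)^2/\sigma^2)$ and $E_p=\sum_je_{jp}$. By their Proposition 1, it is continuous in $w$. We call it the *list objective*.

For long lists we also use the *pair objective*. It applies (1), with $k=1$, to each of the $\binom m2$ two-document sublists and averages the results. For binary grades this is a smoothed DCG with a linear discount.

Set $M=1$ for the list objective and $M=m$ for the pair objective, and define
$$V(\sigma)=\frac dM+\frac d{M^2\sigma}.$$

### 4.2 Gradients

Let $K(t)=2|t|e^{-t^2}/(1+e^{-t^2})^2$ and $K_\sigma(t)=K(t/\sigma)/\sigma$. For a set $I$ of documents, let $\operatorname{diam}I$ be the range of their scores. Put $\delta_{ij}=|D(r(i))-D(r(j))|$.

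**Lemma 1** *Away from ties, the gradient of (1) equals*
$$\sum_{i<j}\delta_{ij}K_\sigma(s_i-s_j)(g_i-g_j)(x_i-x_j) \tag{2}$$
*plus at most $C$ remainder terms $\sigma^{-1}b\,(g_i-g_j)(x_i-x_p)$. In each of them $i\notin\{j,p\}$, the indices lie in a set $I$ of three documents, and $b$ is a function of the scores with $|b|\le Ce^{-\operatorname{diam}I/\sigma}$.*

*Proof* Differentiation gives
$$\nabla A_q(w,\sigma)=\frac2\sigma\sum_{i,j,p}D(r(p))\,h_{ip}h_{jp}\,\frac{s_p-s_i}{\sigma}\,(g_i-g_j)(x_i-x_p).$$
Terms with $i=j$ or $i=p$ vanish. Since $E_p\ge1$, terms with three distinct indices are remainder terms.

In the terms with $j=p$ we have $h_{ip}h_{pp}=e_{ip}E_p^{-2}$. Replacing $E_p^{-2}$ by $(1+e_{ip})^{-2}$ changes that factor by at most $2\sum_{j'\ne i,p}e_{j'p}$, so the error splits into remainder terms. After this replacement, adding the terms $(i,p)$ and $(p,i)$ gives (2). □

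For either objective, $\nabla_q(w,\sigma)$ denotes the component of the gradient orthogonal to $w$. It can be computed in $O(m^2+md)$ operations.

### 4.3 Optimization

#### 4.3.1 Starting point

Any unit vector at an angle of at most $2\pi/3$ from $w_*$ will do. One of $\pm w$ always qualifies, and a uniformly random vector qualifies with probability at least $1-e^{-d/8}$.

#### 4.3.2 Annealing

The gradient becomes noisier as $\sigma$ falls. We therefore take a step only when the gradient exceeds a threshold $\tau(\sigma)$ that grows with the noise. The rule is in the spirit of Lepski's (1991) method and of gradient tests for early stopping (Mahsereci et al. 2017; Hines and Hines 2026).

#### 4.3.3 Algorithm

**Algorithm 1** Annealing with significant steps

The inputs are a starting point $w$, a step size $\eta$ and a failure probability $\delta$.

1. Set $S=\lceil\log_2(nM^2)\rceil$, $J=\lceil\eta^{-2}\rceil$ and $T=SJ$. Form $T$ disjoint batches of $N=\lfloor n/T\rfloor$ queries. Define $\tau(\sigma)^2=TV(\sigma)/(\eta^2\delta N)$.
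2. For $\sigma=\eta,\eta/2,\dots,\eta/2^{S-1}$, repeat the following at most $J$ times.
   - Let $\hat\mu$ be the average of $\nabla_q(w,\sigma)$ over an unused batch.
   - If $\|\hat\mu\|\le\tau(\sigma)$, move on to the next $\sigma$.
   - Otherwise replace $w$ by $(w+\eta\hat\mu)/\|w+\eta\hat\mu\|$.
3. Return the last iterate $\hat w$.

Each query is used at most once, so the running time is $O(n(m^2+md))$.

## 5 Theoretical analysis

### 5.1 Approximation error

If $w$ makes an angle $\theta\in[0,\pi]$ with $w_*$, write $w_*=w\cos\theta+v\sin\theta$ with $v$ a unit vector orthogonal to $w$. Thus $v$ is the direction in which $w$ should move.

**Theorem 1** *There is a constant $\sigma_0>0$ such that, for either objective, every $q$, every unit vector $w$ and every $\sigma\le\sigma_0$, the mean $\mu_q=\mathbf E[\nabla_q(w,\sigma)\mid q]$ satisfies*
$$v^\top\mu_q\ge c\sin\theta-C\sigma^{1+\gamma},\qquad \|\mu_q\|\le C(\sin\theta+\sigma^{1+\gamma}), \tag{3}$$
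$$\mathbf E\big[\|\nabla_q(w,\sigma)-\mu_q\|^2\mid q\big]\le CV(\sigma). \tag{4}$$
*For the pair objective, the constants do not depend on $m$.*

The proof is in Appendix 1. It rests on three facts.

- When two documents tie, the exchange caused by moving towards $w_*$ can only help.
- Informative near ties occur for every $w$, because the documents of a query share a distribution. A classifier, by contrast, can place its boundary in an empty region.
- Exchanging the scores of two documents cancels the leading bias, however rough the relevance curves are.

**Corollary 1** *Sorting by $w_*^\top x$ maximizes the expected NDCG among all ranking rules, including those that know $q$. The function $A$ increases strictly along any shortest arc leading to $w_*$, and*
$$c\|w-w_*\|^2\le A(w_*)-A(w)\le C\|w-w_*\|^2. \tag{5}$$

*Proof* By Lemma 2 in Appendix 1, the conditional means of the $g_i$ given $q$ and the features are ordered like the $w_*^\top x_i$. The first claim follows by rearrangement.

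Let $w_\theta$ be the point of the arc at angle $\theta$ from $w_*$. Along the arc, (1) is almost surely continuous and piecewise smooth. We may therefore integrate (3), with Fubini's theorem justified by (3) and (4). Letting $\sigma\to0$ and using bounded convergence, we find for $\theta'<\theta$ that $A(w_{\theta'})-A(w_\theta)$ lies between $c$ and $C$ times $\cos\theta'-\cos\theta$. Finally, $1-\cos\theta=\|w_\theta-w_*\|^2/2$. □

### 5.2 Complexity

**Theorem 2** *There is a constant $\eta_0>0$ with the following property. Run Algorithm 1 with $\eta\le\eta_0$ and $n\ge T$, from a starting point as in Sect. 4.3.1. Put $n'=\delta n/\log^2(nM^2)$. With probability at least $1-\delta$,*
$$\|\hat w-w_*\|^2\le C\min_\sigma\big\{\sigma^{2+2\gamma}+\tau(\sigma)^2\big\}, \tag{6}$$
*where the minimum is over the annealing schedule, and*
$$\|\hat w-w_*\|^2\le \frac{C}{\eta^{6}}\left[\frac d{n'M}+\Big(\frac d{n'M^2}\Big)^{\frac{2+2\gamma}{3+2\gamma}}\right]. \tag{7}$$
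*For the pair objective, $\eta_0$ and $C$ do not depend on $m$.*

By (5), the list objective has regret $\tilde O((d/n)^{2/3})$ for bounded densities and $\tilde O((d/n)^{4/5})$ for Lipschitz ones. The algorithm does not use $\gamma$. For large $n$, the choice $\eta=1/\log n$ needs no knowledge of the other constants either.

*Proof* At each step, condition on the past and on the queries $q$ of the batch, but not on their documents. The conditional mean $\mu$ of $\hat\mu$ is an average of vectors satisfying (3), so it satisfies (3) as well.

Let $\epsilon\le1/2$ be a small constant, fixed below. By (4) and Chebyshev's inequality, $\|\hat\mu-\mu\|>\epsilon\tau(\sigma)$ has probability at most $C\eta^2\delta/(\epsilon^2T)$, which is at most $\delta/T$ for small $\eta_0$. Assume from now on that this never happens.

Write $\Delta=\|w-w_*\|$ and $b=\sigma^{1+\gamma}$. As long as $\Delta^2\le3$, we have $\Delta/2\le\sin\theta\le\Delta$.

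*A step is refused.* Then $\|\mu\|\le2\tau(\sigma)$, and (3) gives
$$\Delta^2\le C_1(b^2+\tau(\sigma)^2). \tag{8}$$

*A step is taken.* Then $\|\hat\mu-\mu\|\le\epsilon\|\hat\mu\|$, so $\|\hat\mu\|\le2\|\mu\|\le C(\Delta+b)$. Both $\mu$ and $\hat\mu$ are orthogonal to $w$. Hence
$$\hat\mu^\top w_*\ge\sin\theta\,(c\sin\theta-Cb)-\epsilon C(\Delta+b)\Delta\ge c'\Delta^2-C'b^2$$
for a small enough $\epsilon$. The normalization is a projection onto the unit ball, so the new distance satisfies $\Delta_+^2\le\Delta^2-2\eta\hat\mu^\top w_*+\eta^2\|\hat\mu\|^2$. For small $\eta_0$, and after enlarging $C_1$, this gives
$$\Delta_+^2\le(1-c_1\eta)\Delta^2+c_1\eta\,C_1b^2. \tag{9}$$
There is no noise term in (9). In particular $\Delta_+^2\le\max(\Delta^2,C_1b^2)$, so the condition $\Delta^2\le3$ persists.

Let $\sigma_j$ be the $j$th value of the schedule, let $\Delta_j$ be the distance at the end of that stage, and put $B_j=\sigma_j^{2+2\gamma}+\tau(\sigma_j)^2$. We claim that $\Delta_j^2\le2C_1B_j$.

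If the stage ends with a refusal, this follows from (8). Otherwise $J$ steps were taken, and (9) gives
$$\Delta_j^2\le e^{-c_1/\eta}\Delta_{j-1}^2+C_1B_j .$$
For $j=1$, use $\Delta_0^2\le3$ and $B_1\ge\eta^4$. For $j>1$, use induction and $B_{j-1}\le16B_j$. The claim follows in both cases if $\eta_0$ is small.

Later stages have smaller $b$, so by (9) they keep $\Delta^2\le2C_1B_j$. This holds for every $j$, which proves (6).

For (7), note that $\tau(\sigma)^2\le C\eta^{-6}V(\sigma)/n'$, and let $\sigma_*=(d/(n'M^2))^{1/(3+2\gamma)}$. If $\sigma_*\le\eta$, the schedule contains a value within a factor of two of $\sigma_*$, and we insert it in (6). Otherwise (7) follows from $\Delta\le2$. □

### 5.3 Lower bound

**Theorem 3** *Let $\gamma=1$ and let the grades be binary. There are $L$, $\kappa$ and $c>0$, independent of $n$, $m$ and $d$, such that for every estimator $\hat w$ some distribution satisfying (A1) and (A2) gives, with probability at least $1/2$,*
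$$\|\hat w-w_*\|^2\ge c\min\left\{1,\ \frac d{nm}+\Big(\frac d{nm^2}\Big)^{4/5}\right\}.$$

The proof is in Appendix 2. Up to logarithms, the list objective is therefore optimal for every fixed $m$, and the pair objective is optimal in all three parameters. By (5), the same rates describe the regret of linear rankers on test lists of any fixed length.

The term $d/(nm)$ is unavoidable even when the feature distribution and the relevance curve are known. It dominates once $m\ge(n/d)^{1/3}$. From that list length on, giving every query its own unknown distribution and curves costs only logarithmic factors.

### 5.4 Special case $\sigma=0$

We now compare annealing with the other two approaches, on a single example. Let
$$\phi(t)=\frac14+\frac1{2(1+e^{-t})},$$
and take $d=3$ and $w_*=(1,0,0)$. For each document, draw independent standard Gaussians $s,y,z$ and a binary grade with mean $\phi(s)$. Half of the queries have features $x=(s,y+s,z)$, and the other half have $x=2(s,y-s,z)$. Assumptions (A1) and (A2) hold with $\gamma=1$.

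**Proposition 1** *In this example, let $m=2$ and $k=1$. For large $n$, with probability at least $c$, every maximizer of the training NDCG has regret at least $cn^{-2/3}$.*

*Proof* We follow Kim and Pollard (1990). With $x=x_1-x_2$, put
$$Y_q(w)=A_q(w)-A_q(w_*)=\tfrac12(l_1-l_2)(\operatorname{sgn}w^\top x-\operatorname{sgn}w_*^\top x).$$
Fix $w$ at distance $\rho=n^{-1/3}$ from $w_*$. Then $Y_q(w)$ has mean between $-C\rho^2$ and $0$ by (5), and it equals $\pm1$ with probability at least $c\rho$. By the Berry–Esseen theorem, $\sum_qY_q(w)\ge n^{1/3}$ with probability at least some constant $p>0$.

On the ball $\|w-w_*\|\le\epsilon\rho$, the $Y_q(w)$ form a VC class with nonpositive means. Its envelope is $\bar Y=\mathbb 1(|w_*^\top x|\le\epsilon\rho\|x\|)$, and $\mathbf E\bar Y^2\le C\epsilon\rho$. For a VC class, the expected supremum of the centered sums is at most $C(n\mathbf E\bar Y^2)^{1/2}$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Here this is at most $C\sqrt\epsilon\,n^{1/3}$.

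For small $\epsilon$, Markov's inequality shows that the ball contains no maximizer with probability at least $p/2$. Now apply (5). □

### 5.5 Convex losses

Let $\ell(\mathbf s,\mathbf l)$ be any loss that is convex in the score vector $\mathbf s\in\mathbb R^m$ and has a finite expectation $\mathcal R(w)$ for every $w\in\mathbb R^3$. This covers regression, RankSVM, RankNet and ListNet. The next result parallels one of Long and Servedio (2010) for classification.

**Proposition 2** *In the example of Sect. 5.4, with any $m$, no positive multiple of $w_*$ minimizes $\mathcal R$, unless $w=0$ minimizes it too.*

*Proof* Let $R(\lambda)=\mathbf E\,\ell(\lambda\mathbf s,\mathbf l)$, where $\mathbf s$ lists the variables $s$ of the $m$ documents. A convex function is differentiable almost everywhere, so $\mathcal R$ is differentiable at $\lambda w_*$ for $\lambda>0$. Since $y$ is centered and independent of $(\mathbf s,\mathbf l)$, the first two partial derivatives there are $\frac12R'(\lambda)\pm R'(2\lambda)$.

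At a minimizer both vanish, so $R$ is constant on $[\lambda,2\lambda]$. An average of convex functions is affine on an interval only if almost all of them are. The law of $(\mathbf s,\mathbf l)$ has full support, so by continuity $t\mapsto\ell(t\mathbf s,\mathbf l)$ is affine on $[\lambda,2\lambda]$ for all $\mathbf s$ and $\mathbf l$. Rescaling $\mathbf s$ shows that it is affine on $[0,\infty)$. Hence $R$ is constant there, and $\mathcal R(0)=\mathcal R(\lambda w_*)$. □

## 6 Conclusion

When relevance increases with a linear score, annealed gradient ascent on smoothed NDCG reaches the best ranking in one pass over the data. In this model the expected metric has no spurious local optima. The task of annealing is to find the scale at which bias and sampling noise balance, and a threshold on the gradient accomplishes this.

Several questions remain open. We require continuous features and a linear optimal ranking, and we analyze fresh batches rather than repeated passes. The lower bound is proved for $\gamma=1$ only. The optimal dependence on $m$ is proved for the pair objective, and we do not know whether the list objective attains it. The experiments of Chapelle and Wu, in which training on deeper truncation levels tended to do better, suggest that the choice of discount matters here.

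## Appendix 1: Proof of Theorem 1

Everything is conditional on $q$, and $\sigma\le1$. Put $\alpha=\cos\theta$, $\beta=\sin\theta$ and $F=\sum_aF_{q,a}$. Fix a unit vector $u\perp w$, and a plane orthogonal to $w$ that contains $u$ and $v$. Let $z_i$ be the projection of $x_i$ on this plane. Define
$$y_i=v^\top x_i,\qquad t_{ij}=\alpha s_i+\beta y_j,$$
so that $t_{ii}=w_*^\top x_i$.

By (A1), the density $f(s,z)$ of $(s_i,z_i)$ is at most $L\omega(z)$, where $\omega(z)=(1+\|z\|)^{-6}$ and $\int(1+\|z\|^2)\omega(z)\,dz<\infty$. Also, $s_i$ and $(s_i,y_i)$ have densities bounded by $C$, and $\mathbf E(s_i^2+\|z_i\|^2)\le C$.

**Lemma 2** *Fix the grades of documents $3,\dots,m$. Let $\Phi(t,t')$ be the mean of $g_1-g_2$ given $w_*^\top x_1=t$ and $w_*^\top x_2=t'$. Then $\Phi(t,t')=-\Phi(t',t)$, and for $t\ge\tilde t$,*
$$c\,[F_{q,1}(t)-F_{q,1}(\tilde t)]\le\Phi(t,t')-\Phi(\tilde t,t')\le2[F(t)-F(\tilde t)].$$
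*In particular, $(t-t')\Phi(t,t')\ge0$ and $|\Phi(t,t')|\le2|F(t)-F(t')|$.*

*Proof* Antisymmetry holds because $Z$ is symmetric in the grades. Now fix $l_2$ as well, and let $\Lambda(a)\in[-1,1]$ be the value of $g_1-g_2$ when $l_1=a$.

Let $G_1$ and $G_2$ be the two gains. As a function of $G_1$, the normalizer $Z$ is piecewise linear, with a slope $Z'\ge0$ that satisfies $G_1Z'\le Z$. The derivative of $(G_1-G_2)/Z$ is therefore $(Z-(G_1-G_2)Z')/Z^2\ge0$. So $\Lambda$ is nondecreasing.

Let $Z_0\le Z_1$ be the normalizers for $l_1=0$ and $l_1=1$. Reading $0/0$ as $0$,
$$\Lambda(1)-\Lambda(0)=\frac{1-G_2}{Z_1}+\frac{G_2}{Z_0}\ge\frac1{Z_1}\ge c .$$
Finally, the mean of $\Lambda(l_1)$ is $\Lambda(0)+\sum_aF_{q,a}(t)[\Lambda(a)-\Lambda(a-1)]$. Averaging over $l_2$ gives both inequalities. The last claim follows from $\Phi(t',t')=0$. □

Since $F$ is monotone with values in $[0,\bar l]$, for $\alpha\ne0$ we have
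$$\int|F(\alpha s+a)-F(\alpha s+a')|\,ds\le\bar l\,|a-a'|/|\alpha|. \tag{10}$$
This inequality takes the place of smoothness of the relevance curves.

**Lemma 3** *If $I$ has two or three documents and $i,i',j,j',p\in I$, then*
$$\mathbf E\big[e^{-\operatorname{diam}I/\sigma}\,|F(t_{ii'})-F(t_{jj'})|\,\|z_p\|\big]\le C\sigma^{|I|-1}\big(\beta+\sigma\mathbb 1(i\ne j)\big).$$

*Proof* If $\beta\ge1/2$, bound the difference by $\bar l$ and integrate over the scores of the documents other than $p$. Each contributes a factor $C\sigma$.

Otherwise $|\alpha|\ge1/2$. Bound each density by $L\omega$, and use $s_i$ and the differences from $s_i$ as variables. By (10), the integral over $s_i$ of the difference in $F$ is at most $\bar l(|s_i-s_j|+2\beta|y_{i'}-y_{j'}|)$. Integrating over the score differences and the $z$'s gives the bound. □

We now estimate the inner product of $u$ with each term of Lemma 1.

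*Remainder terms.* Their coefficients depend only on the scores. Average over the grades with Lemma 2, then apply Lemma 3 with $|I|=3$. Their total mean is at most $C\sigma(\beta+\sigma)$ in absolute value.

*Main terms.* All pairs in (2) have the same mean. For the pair $(1,2)$, write it as $P(u)+Q(u)$, where
$$P(u)=\mathbf E\big[\delta_{12}K_\sigma(s_1-s_2)\,\{\Phi(t_{11},t_{22})-\Phi(t_{12},t_{22})\}\,u^\top(x_1-x_2)\big],$$
$$Q(u)=\mathbf E\big[\delta_{12}K_\sigma(s_1-s_2)\,\Phi(t_{12},t_{22})\,u^\top(x_1-x_2)\big].$$
Since $K(t)\le Ce^{-|t|}$, Lemma 2 and Lemma 3 with $i=j=1$ give $|P(u)|\le C\beta$.

*The bias $Q$.* Condition on documents $3,\dots,m$ and their grades. Exchange $s_1$ and $s_2$ while keeping $z_1$ and $z_2$ fixed. This exchanges $t_{12}$ and $t_{22}$, so $\Phi$ changes sign, and the other factors are unchanged. We may therefore replace the joint density by
$$\tfrac12\big[f(s_1,z_1)f(s_2,z_2)-f(s_2,z_1)f(s_1,z_2)\big].$$
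By (A1), this is at most $L^2|s_1-s_2|^\gamma\omega(z_1)\omega(z_2)$ in absolute value.

For fixed $s_1-s_2$, the integral of $|F(t_{12})-F(t_{22})|$ over $s_2$ is at most $\bar l|s_1-s_2|$. This follows from (10), and is trivial when $\alpha=0$. Hence
$$|Q(u)|\le C\int K_\sigma(t)|t|^{1+\gamma}dt\le C\sigma^{1+\gamma}.$$

*The signal $P(v)$.* Since $t_{11}-t_{12}=\beta(y_1-y_2)$, the integrand of $P(v)$ is nonnegative by Lemma 2. It suffices to bound it below on one event.

Choose $s_0$ with $\mathbf P(s_1>s_0)=1/m$. Choose a constant $R\ge1$ such that the set $\{s>s_0,\ |s|\le R,\ |y|\le R\}$ has probability at least $1/(2m)$. Cover $[-R,R]$ by at most $3R/\sigma$ disjoint intervals of length $\sigma$. By the Cauchy–Schwarz inequality, documents 1 and 2 both fall in this set, with scores in the same interval, with probability at least $\sigma/(12Rm^2)$.

Discard the outcomes with $|s_1-s_2|\le\epsilon\sigma$, and those with $|s_1-s_2|\le\sigma$ and $|y_1-y_2|\le\epsilon$. By the density bounds they have probability at most $C\epsilon\sigma$. For a small constant $\epsilon$, probability at least $c\sigma$ remains. Independently, all other scores are below $s_0$ with probability $(1-1/m)^{m-2}\ge1/e$.

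On the resulting event, $\delta_{12}=D(1)-D(2)>0$ and $K_\sigma(s_1-s_2)\ge c/\sigma$. Also $|t_{11}|,|t_{12}|\le2R$. By Lemma 2 and (A2), the integrand is at least $c\,\kappa(2R)\beta\epsilon^2/\sigma$ there. Therefore $P(v)\ge c\beta$.

Altogether,
$$v^\top\mu_q\ge c\beta-C\sigma^{1+\gamma}-C\sigma\beta,\qquad |u^\top\mu_q|\le C(\beta+\sigma^{1+\gamma}).$$
Since $u$ was arbitrary, (3) follows for small $\sigma_0$. The pair objective has the same mean as the list objective with $m=2$ and $k=1$, so its constants are free of $m$.

*Variance.* In the direction $u$, every term of Lemma 1 is bounded by a constant times some
$$W_{ip}=\sigma^{-1}e^{-|s_i-s_p|/\sigma}(\|z_i\|+\|z_p\|),\qquad i\ne p.$$
The density bound gives $\mathbf EW_{12}^2\le C/\sigma$ and $\mathbf E[W_{12}\mid x_1]\le C(1+\|z_1\|)$. For the list objective, the variance in the direction $u$ is thus at most $C/\sigma$.

For the pair objective, $u^\top\nabla_q$ is a U-statistic of order two. Its variance is
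$$\frac{2\,[2(m-2)\zeta_1+\zeta_2]}{m(m-1)},$$
where $\zeta_2\le C/\sigma$ is the variance of the kernel and $\zeta_1\le C$ is the variance of its conditional mean given one document. This is at most $C/m+C/(m^2\sigma)$. Summing over an orthonormal basis of $w^\perp$ proves (4). □

## Appendix 2: Proof of Theorem 3

Constants are absolute in this appendix. We hide a rotation of $w_*$ behind correlated perturbations of the features and of the relevance curve, drawn afresh for each query. The device of correlated perturbations comes from Robins et al. (2009).

Fix a unit vector $e$. Let $P_0$ be the law of one document with $x\sim N(0,I_d)$ and $\mathbf P(l=1\mid x)=\phi(e^\top x)$, where $\phi$ is as in Sect. 5.4.

*Reduction.* By a volume argument, the unit ball of $\mathbb R^{d-2}$ contains $16^{d-2}$ points at mutual distance at least $1/16$. Lift them to unit vectors $u\perp e$. For $\theta\le\pi/2$, the vectors $w=e\cos\theta+u\sin\theta$ are then $(\sin\theta)/16$ apart.

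Suppose each such $w$ is the true direction of a model whose training sample has Kullback–Leibler divergence at most $d/5$ from $P_0^{\otimes nm}$. By Fano's inequality, any test among these models has worst-case error probability at least
$$1-\frac{d/5+\log2}{(d-2)\log16}\ge\frac12 .$$
So every estimator has error at least $(\sin\theta)/32$, with probability at least $1/2$, in one of the models.

*First term.* Use standard Gaussian features and the curve $\phi(w^\top x)$ for all queries. The divergence is at most $Cnm\theta^2$, so we may take $\theta^2=c\min\{1,d/(nm)\}$.

*Second term.* Let $h\le1$ and $\sin\theta=h^2/25$. For a given $w$, write $e=w\cos\theta+v\sin\theta$, and put $s=w^\top x$ and $y=v^\top x$. A query is a sequence $\xi=(\xi_j)_{j\in\mathbb Z}$ of independent uniform signs. Define
$$\psi(t)=\sum_j\xi_j\cos\big(\tfrac\pi2(t-j)\big)\mathbb 1(|t-j|\le1).$$
For every $t$ we have $\mathbf E\psi(t)=0$ and $\mathbf E\psi(t)^2=1$. Also $|\psi|\le\sqrt2$, and $\psi$ is $\pi/\sqrt2$-Lipschitz.

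Given $\xi$, the features have density $1+\frac15\psi(s/h)\sin(hy)$ with respect to $N(0,I_d)$. This integrates to one because $\sin(hy)$ is odd in $y$. The relevance curve is
$$F_\xi(s)=\phi(s)+\tfrac h5\psi(s/h)\phi'(s).$$

Since $|\phi''|\le\phi'$, we have $F_\xi'\ge\phi'/4$ almost everywhere, and $F_\xi$ increases from $1/4$ to $3/4$. So (A2) holds.

The density factor lies in $[1/2,3/2]$, and its gradient has norm at most $C(1+|y|)$. Hence every three-dimensional marginal density, and its gradient, are at most $C(1+\|z\|)e^{-\|z\|^2/2}$. So (A1) holds with $\gamma=1$.

Let $\rho_\xi(x,l)$ be the likelihood ratio of one document with respect to $P_0$, and put $\Omega=1+|s|+|y|$. The definitions give $|\rho_\xi-1|\le Ch\Omega$. After averaging over $\xi$, the features are exactly Gaussian and the probability of relevance is
$$\phi(s)+\tfrac h{25}\sin(hy)\,\phi'(s).$$
By Taylor's formula, both this and $\phi(e^\top x)$ equal $\phi(s)+y\,\phi'(s)\sin\theta$ up to $Ch^4\Omega^3$. Therefore $|\mathbf E_\xi\rho_\xi-1|\le Ch^4\Omega^3$.

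For independent $\xi$ and $\xi'$, let $U=\mathbf E_{P_0}[(\rho_\xi-1)(\rho_{\xi'}-1)]$. Then $U\ge-1$ and $\mathbf EU\le Ch^8$. Changing $\xi_j$ or $\xi_j'$ affects only the slab $|s-jh|\le h$. It therefore changes $U$ by at most $Ch^2\pi_j$, where
$$\pi_j=\mathbf E_{P_0}\big[\Omega^2\,\mathbb 1(|s-jh|\le h)\big]\le Ch,\qquad\sum_j\pi_j\le C .$$
The squares of these bounds sum to at most $Ch^5$.

A function $U$ of independent variables with bounded differences $c_j$ satisfies $\log\mathbf Ee^{mU}\le m\mathbf EU+m^2\sum_jc_j^2/8$ (McDiarmid 1989). The likelihood ratio of a whole query with respect to $P_0^{\otimes m}$ has second moment $\mathbf E(1+U)^m$. Its divergence is therefore at most
$$\log\mathbf E(1+U)^m\le\log\mathbf Ee^{mU}\le Cmh^8+Cm^2h^5\le Cm^2h^5 .$$
For $n$ queries we may thus take $h^5=c\min\{1,d/(nm^2)\}$. This gives $\sin^2\theta\ge c\min\{1,(d/(nm^2))^{4/5}\}$.

The larger of the two lower bounds is at least half their sum, which proves the theorem. □
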